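\documentclass[12pt, oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Y}{\mathrm{Y}}
\newcommand{\UU}{\mathrm{U}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\ba}{{\bm a}}
\newcommand{\bt}{{\bm t}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bg}{{\bm\gamma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\plim}{p\,lim}

\title{\bf A Short Proof of Variable Selection Consistency in Multivariate
Nonlinear Regression with Graph Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
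\maketitle

\begin{abstract}
Covariate adjusted Gaussian graphical models select predictors and a dependence
graph at the same time. Niu et al.\ (2020) established pairwise Bayes factor
consistency for such a model, with a matrix $g$-prior on the coefficients and a
hyper-inverse Wishart prior on the covariance matrix. We give a short proof whose
only probabilistic tools are Markov's inequality and the law of large numbers. It
uses no graph theory and no Wishart distribution theory, and it applies to every
fixed proper prior on the covariance matrix. As in the original theorem, the
number of covariates and the size of the alternative model may grow at any rate
$o(n)$.
\end{abstract}

\noindent\textbf{\textsc{Keywords:}} Bayes factor consistency; Bayesian variable
selection; Gaussian graphical model; Nuisance parameter; Zellner's $g$-prior.

\section{Introduction}

A Gaussian graphical model records the conditional independences among several
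responses as zeros of their precision matrix. When the responses also depend on
covariates, both the covariates and the graph have to be chosen, and it is natural
to ask whether a wrong graph can spoil the choice of covariates. \citet{niu}
studied this question for a spline regression model that combines a matrix version
of the $g$-prior \citep{zellner} with the hyper-inverse Wishart (HIW) prior
\citep{dawid}. Their main theorem states that the Bayes factor of a wrong set of
covariates against the true set tends to zero in probability. This holds under
each decomposable graph (their Lemma 4.8) and after averaging over graphs (their
Theorem 4.9).

Their proof, the only one we know of, takes eight auxiliary lemmas and has two
separate branches. Superfluous covariates are handled by factoring the marginal
likelihood over cliques and separators and estimating ratios of determinants.
Missing covariates are handled by integrating over a small neighborhood of the
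limit of the graph-constrained maximum likelihood estimator (MLE), whose
convergence is assumed. The supporting lemmas rely on Wishart and noncentral
chi-square distributions.

In this paper, we replace both branches by one observation. Whatever the prior,
half of the posterior mass of the covariance matrix lies in a fixed compact set,
with probability tending to one. The Bayes factor is then at most twice the
largest \emph{known-covariance} Bayes factor over that set, and the latter is
explicit. The size of the set does not matter, because no constant factor can
offset a diverging dimension penalty or a lack of fit of order $n$. We therefore
never evaluate the integral over the covariance matrix or ask where its posterior
concentrates. The results for a given graph and for the average over graphs become
two instances of one statement.

The ingredients have precedents. For a single response, consistency under
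$g$-priors was studied by \citet{fernandez} and \citet{liang}. The known-variance
calculation is standard; see \citet[Section 2.2]{rossell}, and \citet{rossell2} for
a fixed and possibly misspecified covariance matrix. From \citet{niu} we take the
comparison of two models through their union. Estimating a marginal likelihood
from a set of large posterior mass is a form of the basic marginal likelihood
identity; see \citet{chib}. The fact that an upper level set of the likelihood has
at least as much posterior mass as prior mass appears in \citet{evans}.
\citet{jeong} treat selection with general nuisance parameters, using different
priors on the coefficients together with prior concentration and entropy
conditions. Our contribution is to apply the level set fact at a median of the
prior, which leaves no condition to verify on the covariance prior. All the steps
just credited are proved below.

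Section 2 describes the model. Section 3 contains the theorem and its proof, and
Section 4 discusses its scope. Appendix 1 records a normal density calculation,
and Appendix 2 checks that our conditions follow from those of \citet{niu}.

\section{The Model}

\subsection{Undirected graph and covariance prior}

Let $\mathscr{P}$ be the set of $q\times q$ positive definite matrices. For a
decomposable graph $G$ on $q$ nodes and fixed $b,d>0$, the law
$\mathrm{HIW}_G(b,dI_q)$ is a probability distribution on those
$\Sigma\in\mathscr{P}$ whose inverse vanishes at the missing edges of $G$. We use
only that it is a probability distribution on $\mathscr{P}$.

Throughout, $\|\cdot\|$ is the Frobenius norm, and $A\preceq A'$ means that $A'-A$
is positive semidefinite. Recall that $xI_q\preceq A\preceq yI_q$ and $W\succeq0$
imply $x\tr W\le\tr(AW)\le y\tr W$.

\subsection{The Bayesian hierarchical model}

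Let $\Y$ be the $n\times q$ matrix of responses. Each of $p$ covariates contributes
$k+1$ spline basis columns to a nonrandom design matrix $\UU$. A regression model
is a subset $\bg\subseteq\{1,\dots,p\}$, of size $p_\bg$. Its design matrix
$\UU_\bg$ has $r_\bg=(k+1)p_\bg$ columns, and $P_\bg$ is the orthogonal projection
onto their span. With $\mathrm{MN}$ denoting the matrix normal distribution, the
model of \citet{niu} is
\begin{align}
\Y\mid\B_\bg,\bg,\Sigma&\sim\mathrm{MN}_{n\times q}(\UU_\bg\B_\bg,I_n,\Sigma),
\label{eq:Y}\\
\B_\bg\mid\bg,\Sigma&\sim\mathrm{MN}_{r_\bg\times q}
\big(0,g(\UU_\bg^T\UU_\bg)^{-1},\Sigma\big),\label{eq:B}\\
\Sigma\mid G&\sim\mathrm{HIW}_G(b,dI_q).\label{eq:Sigma}
\end{align}
The graph has a fixed prior $\pi(G)$ on the decomposable graphs. The model $\bg$ is
independent of $(G,\Sigma)$ and has the beta-binomial prior
$\pi(\bg)\propto p_\bg!\,(p-p_\bg)!$.

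Integrating out $\B_\bg$ (Appendix 1) gives
\begin{equation}\label{eq:f}
f(\Y\mid\bg,\Sigma)=(2\pi)^{-nq/2}(g+1)^{-qr_\bg/2}\,|\Sigma|^{-n/2}
\exp\big[-\tfrac12\tr\{\Sigma^{-1}S(\bg)\}\big],
\end{equation}
where $S(\bg)=\Y^T(I_n-\rho P_\bg)\Y$ and $\rho=g/(g+1)$.

\section{Variable Selection Consistency}

Let $\bt$ be the true model and $\ba$ an alternative. Both are nonrandom, and both
may depend on $n$, as may $p$, $g$ and the true coefficient matrix $\B_\bt$.

\begin{definition}{\normalfont\textbf{(Bayes factor under a covariance prior)}}
For a probability distribution $\Pi$ on $\mathscr{P}$, let
\[
\BF_\Pi(\ba;\bt)=\frac{\int f(\Y\mid\ba,\Sigma)\,\Pi(d\Sigma)}
{\int f(\Y\mid\bt,\Sigma)\,\Pi(d\Sigma)}.
\]
The choice $\Pi=\mathrm{HIW}_G(b,dI_q)$ gives the Bayes factor
$\BF(\ba;\bt\mid G)$ under the graph $G$. The choice
$\Pi=\sum_G\pi(G)\,\mathrm{HIW}_G(b,dI_q)$ gives the Bayes factor $\BF(\ba;\bt)$
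of the joint model.
\end{definition}

Probabilities and limits refer to the true sampling distribution. We work under
four conditions.

\begin{condition}\label{c1}
The integers $q$ and $k$ are fixed, $\UU$ has full column rank, and $p=o(n)$.
\end{condition}

\begin{condition}\label{c2}
$\Y=\mu+\E$, where $\mu=\UU_\bt\B_\bt$ is nonrandom and $\|\mu\|^2=O(n)$. The rows
of $\E$ are independent draws from a fixed distribution with mean zero and
covariance matrix $\Sigma_*\in\mathscr{P}$.
\end{condition}

\begin{condition}\label{c3}
There is a constant $C_0>0$ such that $\|(I_n-P_\bg)\mu\|^2\ge C_0n$ whenever
$\bt\nsubseteq\bg$.
\end{condition}

\begin{condition}\label{c4}
$g\to\infty$ and $p_\bt\log(g+1)=o(n)$.
\end{condition}

Appendix 2 derives these from Conditions 4.2--4.7 of \citet{niu}. Two of the latter
must be read as they are used in that paper's proof. The lack-of-fit bound concerns
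only models that omit a true covariate, since all other models fit $\mu$ exactly.
The assumption ``$g=O(n)$'' includes $g\to\infty$, since the theorem is false for
bounded $g$.

We begin with the reduction to a known covariance matrix, which is deterministic.
For $\kappa\ge1$, let $K_\kappa$ be the set of $\Sigma\in\mathscr{P}$ with all
eigenvalues in $[1/\kappa,\kappa]$.

\begin{lemma}\label{lem}
Let $\Pi$ be a probability distribution on $\mathscr{P}$ and let $0<\alpha\le\beta$.
There is a constant $\kappa$, depending only on $\Pi$, $\alpha$ and $\beta$, such
that whenever $\alpha I_q\preceq S(\ba)/n\preceq\beta I_q$,
\[
\BF_\Pi(\ba;\bt)\le2\sup_{\Sigma\in K_\kappa}
\frac{f(\Y\mid\ba,\Sigma)}{f(\Y\mid\bt,\Sigma)}.
\]
\end{lemma}

\begin{proof}
For $x>0$ and $\Sigma\in\mathscr{P}$ with eigenvalues $\lambda_1,\dots,\lambda_q$,
put
\[
h_x(\Sigma)=\log|\Sigma|+x\tr\Sigma^{-1}=\sum_{i=1}^q(\log\lambda_i+x/\lambda_i).
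\]
Let $L$ be a median of $h_\beta$ under $\Pi$, so that $\Pi(h_\beta\le L)\ge1/2$.
The function $\log\lambda+\alpha/\lambda$ is bounded below on $(0,\infty)$ and
tends to infinity at both ends. Hence $\{h_\alpha\le L\}\subseteq K_\kappa$ for
some $\kappa$.

Now let $\ell(\Sigma)=\log|\Sigma|+\tr\{\Sigma^{-1}S(\ba)\}/n$ and
$A=\{\ell\le L\}$. The hypothesis gives $h_\alpha\le\ell\le h_\beta$, so
$A\subseteq K_\kappa$ and $\Pi(A)\ge1/2$. Therefore
\[
\int_{A^c}e^{-n\ell/2}\,d\Pi\le\tfrac12e^{-nL/2}\le\int_Ae^{-n\ell/2}\,d\Pi.
\]
By \eqref{eq:f}, $f(\Y\mid\ba,\Sigma)$ is proportional to $e^{-n\ell(\Sigma)/2}$ as
a function of $\Sigma$. Thus
\[
\int f(\Y\mid\ba,\Sigma)\,d\Pi\le2\int_Af(\Y\mid\ba,\Sigma)\,d\Pi
\le2\bigg\{\sup_{\Sigma\in K_\kappa}
\frac{f(\Y\mid\ba,\Sigma)}{f(\Y\mid\bt,\Sigma)}\bigg\}
\int f(\Y\mid\bt,\Sigma)\,d\Pi.\qedhere
\]
\end{proof}

What remains is a least squares calculation.

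\begin{theorem}\label{thm}
{\normalfont\textbf{(pairwise Bayes factor consistency)}}
Let $\Pi$ be any fixed probability distribution on $\mathscr{P}$. Under Conditions
\ref{c1}--\ref{c4}, $\plim_{n\to\infty}\BF_\Pi(\ba;\bt)=0$ for every sequence of
models $\ba\ne\bt$. In particular, $\plim_{n\to\infty}\BF(\ba;\bt)=0$, and
$\plim_{n\to\infty}\BF(\ba;\bt\mid G)=0$ for every decomposable graph $G$.
\end{theorem}

\begin{proof}
Write ``w.h.p.'' for ``with probability tending to one''. Let $\bu=\ba\cup\bt$.
Then $Q_+=P_\bu-P_\bt$ and $Q_-=P_\bu-P_\ba$ are orthogonal projections. Their
ranks $s=r_\bu-r_\bt$ and $m=r_\bu-r_\ba\le r_\bt$ count the superfluous and the
missing columns of $\ba$. Every nonrandom orthogonal projection $Q$ satisfies
$\mathbb{E}\|Q\E\|^2=\operatorname{rank}(Q)\tr\Sigma_*$. Since $r_\bu=o(n)$,
Markov's inequality gives
\begin{equation}\label{eq:markov}
\|P_\bu\E\|^2=o_p(n),\qquad\|Q_+\E\|^2=s\,O_p(1).
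\end{equation}

First we check the hypothesis of Lemma \ref{lem}. As $0\preceq\rho P_\ba\preceq
P_\bu$ and $P_\bu\mu=\mu$,
\[
\E^T\E-\E^TP_\bu\E=\Y^T(I_n-P_\bu)\Y\preceq S(\ba)\preceq\Y^T\Y
\preceq2(\|\mu\|^2+\|\E\|^2)I_q.
\]
By the law of large numbers, $\E^T\E/n\to\Sigma_*$ in probability. Together with
\eqref{eq:markov} and $\|\mu\|^2=O(n)$, this shows that
$\alpha I_q\preceq S(\ba)/n\preceq\beta I_q$ w.h.p., for some constants
$0<\alpha\le\beta$. Let $\kappa$ be the constant that the lemma provides.

Next, $P_\ba-P_\bt=Q_+-Q_-$ and $r_\ba-r_\bt=s-m$, and $1/2\le\rho\le1$ for large
$n$. So \eqref{eq:f} gives, for all $\Sigma\in K_\kappa$,
\begin{align*}
2\log\frac{f(\Y\mid\ba,\Sigma)}{f(\Y\mid\bt,\Sigma)}
&=q(m-s)\log(g+1)+\rho\tr\{\Sigma^{-1}\Y^T(Q_+-Q_-)\Y\}\\
&\le\underbrace{\kappa\|Q_+\Y\|^2-qs\log(g+1)}_{\mathrm{I}}
+\underbrace{qm\log(g+1)-\|Q_-\Y\|^2/(2\kappa)}_{\mathrm{II}}.
\end{align*}
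Hence $\BF_\Pi(\ba;\bt)\le2e^{(\mathrm{I}+\mathrm{II})/2}$ w.h.p.

Since $Q_+\mu=0$ and $g\to\infty$, \eqref{eq:markov} yields
$\mathrm{I}\le-\frac12qs\log(g+1)$ w.h.p. If $m=0$, then $\mathrm{II}=0$. If $m>0$,
then $\bt\nsubseteq\ba$, and since $Q_-\mu=(I_n-P_\ba)\mu$ and $Q_-\preceq P_\bu$,
Condition \ref{c3} yields
\[
\|Q_-\Y\|\ge\|(I_n-P_\ba)\mu\|-\|P_\bu\E\|\ge\sqrt{C_0n}-o_p(\sqrt n).
\]
As $m\log(g+1)=o(n)$, in this case $\mathrm{II}\le-C_0n/(4\kappa)$ w.h.p.
Altogether, w.h.p.,
\begin{equation}\label{eq:rate}
\BF_\Pi(\ba;\bt)\le2\,(g+1)^{-qs/4}
\exp\Big(-\frac{C_0n}{8\kappa}\,\mathbf{1}\{m>0\}\Big).
\end{equation}
Because $\ba\ne\bt$, for each $n$ we have $s\ge1$ or $m\ge1$, so the right side
tends to zero.
\end{proof}

With finitely many covariates, consistency of the posterior follows in the usual
way. This recovers Corollary 4.10 of \citet{niu}.

\begin{corollary}
For the model of Section 2.2, under Conditions \ref{c1}--\ref{c4} with $p$ fixed,
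$\plim_{n\to\infty}P(\bt\mid\Y)=1$.
\end{corollary}

\begin{proof}
We have
$1/P(\bt\mid\Y)=1+\sum_{\ba\ne\bt}\{\pi(\ba)/\pi(\bt)\}\,\BF(\ba;\bt)$. The prior
ratios are bounded, and each of the $2^p-1$ Bayes factors tends to zero in
probability by Theorem \ref{thm}.
\end{proof}

\section{Further Discussion}

The proof shows why a wrong graph does no harm to variable selection: the graph
enters \eqref{eq:rate} only through the constant $\kappa$. For the same reason,
Theorem \ref{thm} covers proper priors on non-decomposable graphs, non-conjugate
priors, and priors whose support excludes $\Sigma_*$. The errors need not be
Gaussian, and $g=\max(n,p^2)$ is allowed whenever $p_\bt\log n=o(n)$. On the other
hand, $\kappa$ depends on $\Pi$ and hence on $q$. Like the original theorem, ours
makes no claim about a growing number of responses.

\section*{Appendix 1}

Here we derive \eqref{eq:f}. By \eqref{eq:Y} and \eqref{eq:B}, given $\bg$ and
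$\Sigma$, the matrix $\Y$ is a sum of two independent centered matrix normals with
row covariances $gP_\bg$ and $I_n$ and common column covariance $\Sigma$. Hence
$\Y\mid\bg,\Sigma\sim\mathrm{MN}_{n\times q}(0,R,\Sigma)$ with $R=I_n+gP_\bg$. Its
density is
\[
(2\pi)^{-nq/2}|R|^{-q/2}|\Sigma|^{-n/2}
\exp\{-\tfrac12\tr(\Sigma^{-1}\Y^TR^{-1}\Y)\}.
\]
The matrix $R$ acts as $g+1$ on the range of $P_\bg$ and as $1$ on the orthogonal
complement. So $|R|=(g+1)^{r_\bg}$ and $R^{-1}=I_n-\rho P_\bg$, which gives
\eqref{eq:f}.

Under the hypothesis of Lemma \ref{lem}, $\Y$ has rank $q$, so every $S(\bg)$ is
positive definite and \eqref{eq:f} is bounded in $\Sigma$. Both integrals in
$\BF_\Pi(\ba;\bt)$ are then finite and positive.

\section*{Appendix 2}

Here we check that Theorem \ref{thm} contains Lemma 4.8 and Theorem 4.9 of
\citet{niu}. They take Gaussian errors with a fixed covariance matrix and assume
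the following, in their numbering.
\begin{itemize}
\itemsep0em
\item[(4.2)] The graphs are decomposable, and $q$ and $k$ are fixed.
\item[(4.3)] The eigenvalues of each $\UU_\bg^T\UU_\bg/n$ lie between two positive
constants $c_\UU$ and $d_\UU$.
\item[(4.4)] $\|(I_n-P_\ba)\mu\|^2>C_0n$ for the alternative models $\ba$.
\item[(4.5)] $g=O(n)$.
\item[(4.6)] For each model $\bg$ and each decomposable graph, the MLE of
$\Sigma^{-1}$ converges to a positive definite limit. For the complete graph this
MLE is $\{S(\bg)/n\}^{-1}$.
\item[(4.7)] $p=o(n)$.
\end{itemize}

Their proof uses (4.4) with $C_0>0$ and only for $\bt\nsubseteq\ba$; for other
$\ba$ the left side is zero. It uses (4.5) to conclude that negative powers of
$g+1$ tend to zero, that is, with $g\to\infty$. This requirement cannot be dropped.
If $\bt\subsetneq\ba$, then $S(\ba)\preceq S(\bt)$, and \eqref{eq:f} gives
\[
\BF_\Pi(\ba;\bt)\ge(g+1)^{-q(r_\ba-r_\bt)/2}.
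\]
For fixed $\ba$ and $\bt$, the right side tends to zero only if $g\to\infty$.

With these readings, Conditions \ref{c1} and \ref{c3} are immediate. For Conditions
\ref{c2} and \ref{c4} it suffices to show that $\|\mu\|^2=O(n)$ and $p_\bt=O(1)$,
since (4.5) then gives $p_\bt\log(g+1)=O(\log n)$. When $\bt$ and $\B_\bt$ are
fixed, both bounds are clear from (4.3).

They also hold when $\bt$ and $\B_\bt$ vary with $n$. Applied to the empty model
and the complete graph, (4.6) gives $\|\Y\|^2=O_p(n)$. Since
$\|\mu\|\le\|\Y\|+\|\E\|$ and $\mu$ is nonrandom, $\|\mu\|^2=O(n)$. For $j\in\bt$,
let $\B_j$ be the rows of $\B_\bt$ that belong to covariate $j$. Taking
$\ba=\bt\setminus\{j\}$ in (4.4) and using (4.3),
\[
C_0n<\|(I_n-P_\ba)\UU_{\{j\}}\B_j\|^2\le d_\UU\,n\|\B_j\|^2.
\]
Summing over $j\in\bt$ and using (4.3) again, we obtain
$p_\bt C_0/d_\UU\le\|\B_\bt\|^2\le\|\mu\|^2/(c_\UU n)=O(1)$, as required.

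\end{document}
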